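# Sparse Weight Transfer for Causal Effect Estimation in Random ReLU Networks of Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average causal effect estimation when the propensity scores of a source and a target study are ReLU networks whose $p$ parameters differ in at most $s$ places. The networks have a fixed number $L\ge2$ of hidden layers of equal width, the width and input dimension are at least $\log^3p$, and the source covariates are standard Gaussian. For all source networks outside a set of probability $1/p$ under Gaussian weights, we prove that $n$ target samples and $\mathrm{poly}(p,n)$ source samples give error $O(n^{-1/2}+s\log p/n)$. The target study needs overlap, bounded outcomes, and polynomial bounds on its covariates and parameter changes. It needs no outcome model or compatibility condition. The main step shows that, among such networks, the function determines the weights up to symmetry, with polynomial stability.

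We also prove lower bounds when the width $m$ equals the input dimension, $n\le m^{1/20}$ and $s\ge2$. The rate above is then optimal, and consistency requires $m^{\Omega(L^2)}$ source samples. Our estimator is not computationally efficient.

## 1 Introduction

An observational study may be too small to fit a flexible model of treatment assignment, while a related study is much larger. Transfer learning fits the model on the large source study and uses the small target study only to correct it. This paper asks how much data each study needs when the model is a deep network and the correction changes a few weights.

### 1.1 Motivating problem

Wei, Zhang, Moore, Kamaleswaran and Xie [1] proposed $\ell_1$-TCL to estimate the average causal effect (ACE) of vasopressors at one trauma center using records from another. They assume that the nuisance parameters of the two centers have an $s$-sparse difference. For generalized linear models (GLMs) with $p$ parameters, they obtain error $O(s\sqrt{\log p/n})$ when the target and source sample sizes $n,N$ satisfy
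$$n\gg s^2\log p,\qquad N\gg np^2. \tag{1}$$
They then apply the same idea to neural network weights, with good empirical results but no guarantee.

The GLM argument does not carry over. Sparsity is an assumption about weights, but source data reveal only the function that the weights compute. Two networks can compute almost the same function and respond very differently to a change in one weight.

### 1.2 Literature

Sparse parameter transfer has a developed theory for linear models and GLMs [2, 3]. Recent guarantees for networks either assume a simple relation between the source and target *functions* [4, 5] or treat diagonal linear networks [6].

Weight recovery from samples has been studied for one hidden layer, for example in [7]. For deep ReLU networks, there are exact identifiability results and reconstructions from function queries [8–11]. We borrow from them the idea of reading weights from the bends in the boundaries between linear regions. Noisy data require a quantitative inverse, which does not exist in general [12]; see [13] for a positive result on shallow networks in a Sobolev norm. We know of no earlier polynomial $L^2$ stability bound for random ReLU networks of every fixed depth.

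Balancing can reduce the bias of an ACE estimator to the square of one nuisance error. This was shown for sparse propensity scores by Wang and Shah [14] and for general outcome learners by Gu et al. [15]. Our target stage implements that known principle by defensive forecasting [16].

### 1.3 Contribution

Under the assumptions of Section 2, including Gaussian source weights and covariates, we prove three results.

1. Outside a set of probability $1/p$, two deep networks with close functions have close weights, up to symmetry, with polynomial bounds.
2. With polynomially many source samples, $n\gg s\log p$ target samples suffice for consistency. Root-$n$ confidence intervals are available when $s\log p\ll\sqrt n$ and the outcome noise is nondegenerate.
3. For width equal to input dimension, small target samples and $s\ge2$, the resulting rate is optimal. The exponent of the source sample size must grow at least quadratically with depth. In particular, regime (1) is insufficient from four hidden layers on.

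### 1.4 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $t_+=\max(t,0)$. The measure $\gamma$ is $N(0,I_d)$, and $\|\cdot\|_P$ is the $L^2(P)$ norm. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the depth $L$ and the overlap constant $\eta$.

## 2 Methodology

### 2.1 Background

The target study consists of $n$ independent copies of $(X,Z,Y)$. Here $X\in\mathbb R^d$, the treatment $Z$ is binary, and $Y=ZY_1+(1-Z)Y_0$ with potential outcomes $Y_0,Y_1\in[0,1]$. We assume $(Y_0,Y_1)\perp Z\mid X$. The propensity score (PS) is $e(x)=\mathbb P(Z=1\mid X=x)$, and the ACE is $\tau=\mathbb E[Y_1-Y_0]$.

### 2.2 Problem setup

**Network model.** Put $m_0=d$, $m_1=\dots=m_L=m$ and $m_{L+1}=1$. A parameter $\theta=(W_l,b_l)_{l\le L+1}\in\mathbb R^p$ defines
$$h_0=x,\qquad a_l=W_lh_{l-1}+b_l,\qquad h_l=(a_l)_+,\qquad f_\theta(x)=a_{L+1}.$$
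Fix $\eta\in(0,1/2)$. We use the link $g(t)=\eta+(1-2\eta)/(1+\exp(-t))$, which ensures overlap.

Let $\Pi$ be the law under which all parameters are independent, the entries of $W_l$ are $N(0,2/m_{l-1})$, and the biases are $N(0,1)$.

A *symmetry* permutes hidden units within layers and rescales them. Rescaling multiplies the incoming weights and bias of a unit by a positive number and divides its outgoing weights by that number. Thus a symmetry is a linear map $Q$ with $f_{Q\theta}=f_\theta$ and $\|Q\Delta\|_0=\|\Delta\|_0$.

**Assumption 1.** The depth $L\ge2$ is fixed, $\min(d,m)\ge\log^3p$, and $p$ exceeds a constant depending on $L,\eta$. The source study, independent of the target sample, has $N$ independent observations with
$$X_{\mathsf s}\sim\gamma,\qquad \mathbb P(Z_{\mathsf s}=1\mid X_{\mathsf s})=g(f_{\theta_{\mathsf s}}(X_{\mathsf s})).$$

**Transferability.** For $1\le s\le p$, let $\mathcal P_s(\theta_{\mathsf s})$ contain all target laws as in Section 2.1 with $\mathbb E|X|^2\le p^2$ and
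$$e=g(f_{\theta_{\mathsf s}+\Delta}),\qquad \|\Delta\|_0\le s,\qquad \|\Delta\|_\infty\le p.$$
The changes may occur in any layer. The target covariate law may be singular with respect to $\gamma$.

**An illustrative example.** Some source networks must be excluded. Take any network with parameters in $[-1,1]$ that leaves one first-layer unit unused. Give that unit zero incoming weights and outgoing weights $-p^3$. Set its bias to $0$ in the target and to $1$ in the source.

The target computes the original network. In the source, the entire second layer is inactive on $\{|x|\le p\}$, a set of probability at least $1-\exp(-p)$. A polynomially large source sample therefore reveals essentially nothing about the first two layers, although $s=1$.

### 2.3 Proposed method

Let $\Theta$ be the set of *regular* networks defined in Appendix A. Split the target sample into three folds of size $n'=\lfloor n/3\rfloor\ge1$.

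**Rough estimation.** Take a $1/N$-net of $\Theta$ in $\|\cdot\|_\infty$, contained in $\Theta$ and of minimal size. Let $\hat\theta_{\mathsf s}$ minimize $\sum_i\{Z_{i,\mathsf s}-g(f_\theta(X_{i,\mathsf s}))\}^2$ over this net.

**Bias correction.** Put $\varepsilon=(pn)^{-C}$ for a sufficiently large $C$. For $\Delta\in(\varepsilon\mathbb Z\cap[-1/\varepsilon,1/\varepsilon])^p$, define
$$e_\Delta=g(f_{\hat\theta_{\mathsf s}+\Delta}),\qquad \varpi_\Delta=\tfrac12(6p/\varepsilon^2)^{-\|\Delta\|_0}.$$
Then $\sum_\Delta\varpi_\Delta\le1$. On the first fold, choose $\hat e$ to minimize
$$\sum_i\{Z_i-e_\Delta(X_i)\}^2+6\log(1/\varpi_\Delta).$$

**Balancing.** Give each function $\phi=\pm\frac\eta2(1/\hat e-1/e_\Delta)$ the initial weight $w_\phi=\varpi_\Delta/2$. Process the second fold in order. At step $i$, set
$$\mu_i(x)=\mathbf 1\Big\{\sum_\phi w_\phi\phi(x)>0\Big\},\qquad\text{then}\qquad w_\phi\leftarrow w_\phi\big[1+\phi(X_i)Z_i\{Y_i-\mu_i(X_i)\}\big].$$
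Let $\hat\mu^{(1)}$ be the average of the functions $\mu_i$. Construct $\hat\mu^{(0)}$ in the same way from $1-Z$, $1-\hat e$ and $1-e_\Delta$.

**Plug-in estimation.** Let $\hat\tau$ and $\hat\sigma^2$ be the mean and variance, on the third fold, of the doubly robust score
$$\hat\mu^{(1)}(X)-\hat\mu^{(0)}(X)+\frac{Z\{Y-\hat\mu^{(1)}(X)\}}{\hat e(X)}-\frac{(1-Z)\{Y-\hat\mu^{(0)}(X)\}}{1-\hat e(X)}. \tag{2}$$
The procedure does not use $s$.

## 3 Theoretical Analysis

**Main theoretical results.** The first theorem connects functions to weights.

**Theorem 1 (Recovery guarantee for the weights).** Under Assumption 1, the set $\Theta\subset[-p^C,p^C]^p$ satisfies $\Pi(\Theta)\ge1-1/p$. If $\theta,\theta'\in\Theta$, $H\ge p$ and
$$\|g(f_\theta)-g(f_{\theta'})\|_\gamma\le H^{-C},$$
then $\|Q\theta-\theta'\|_\infty\le1/H$ for a symmetry $Q$ whose nonzero entries lie in $[p^{-C},p^C]$.

**Theorem 2 (Recovery guarantee for the ACE).** Under Assumption 1, let $N\ge(pn)^C$, $\theta_{\mathsf s}\in\Theta$, $P\in\mathcal P_s(\theta_{\mathsf s})$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$,
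$$\|\hat e-e\|_P^2\le C\,\frac{s\log(pn)+\log(1/\delta)}n,\qquad |\hat\tau-\tau|\le C\left(\sqrt{\frac{\log(1/\delta)}n}+\frac{s\log p}n\right).$$
If also $s\log p=o(\sqrt n)$ and $\mathbb E\operatorname{Var}(Y\mid X,Z)$ is bounded away from zero, then $\sqrt{n'}(\hat\tau-\tau)/\hat\sigma$ converges in law to $N(0,1)$.

**Lower bounds.** Define, using outer expectation if necessary,
$$\mathcal R=\inf_{\tilde\tau}\ \mathbb E_{\theta_{\mathsf s}\sim\Pi}\ \sup_{P\in\mathcal P_s(\theta_{\mathsf s})}\mathbb E|\tilde\tau-\tau|.$$
Let $\kappa(\rho)=\{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\}/\pi$ be the arc-cosine kernel [17], and set
$$\rho_1=\frac13,\qquad \rho_{l+1}=\frac{1+(l+2)\kappa(\rho_l)}{l+3},\qquad \alpha_L=\frac{\rho_L}{1-\rho_L}. \tag{3}$$

**Theorem 3 (Necessary sample sizes).** Under Assumption 1, let $d=m$, $s\ge2$ and $n\le m^{1/20}$. The following hold for all sufficiently large $m$.

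(I) For every $N$, and even if $\theta_{\mathsf s}$ is given to the estimator,
$$\mathcal R\ge c\min\{1,\ n^{-1/2}+s\log p/n\}.$$

(II) If $N\le m^\alpha$ for a fixed $\alpha<\alpha_L$, then $\mathcal R\ge c$.

The sequence $\alpha_L$ is increasing, and $\alpha_L\ge c_0L^2$ for an absolute constant $c_0>0$.

**Interpretations.** In the setting of Theorem 3, a sufficiently large polynomial source sample gives
$$\mathcal R\asymp\min\{1,\ n^{-1/2}+s\log p/n\}.$$
This is the familiar rate for inference in sparse linear models [14, 18]. A fixed depth affects the target sample size only through constants.

The source requirement behaves differently. About $p\log p\asymp m^2\log m$ observations suffice to estimate the source PS to constant accuracy (Lemma 3). Transfer needs at least $m^{\alpha_L-o(1)}$, where $\alpha_3\approx3.12$ and $\alpha_4\approx4.82$. The reason is that some deep unit almost never fires in the source, and two parameter changes can make it important in the target. For $L\ge4$, the choice $s=2$, $n\approx m^{1/20}$, $N\approx m^{4.5}$ satisfies (1), yet no estimator is consistent.

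## 4 Conclusion and Discussion

The sparse weight assumption of [1] supports optimal causal inference for typical random networks of fixed depth. The amount of source data it requires grows with depth.

The guarantees have limits. Regularity is a deterministic condition, but we verify it only for Gaussian weights and Gaussian source covariates. The source exponent in Theorem 2 is not explicit, and we do not claim that it matches $\alpha_L$. The estimator uses exhaustive search and an $\ell_0$ penalty. Whether gradient training with an $\ell_1$ penalty attains the same rate remains open.

## Appendix A. Recovery Guarantee for the Network Weights

We compare two networks near a point where three units from every hidden layer vanish. There the comparison has bounded dimension, so exact identifiability implies polynomial stability. We then combine these local comparisons.

### A.1 Definitions and guarantees

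Regard the inputs as units of layer $0$ and the output $o$ as the unit of layer $L+1$. Write $l(i)$ for the layer of unit $i$. A *pattern* $\sigma$ marks each hidden unit active ($1$) or inactive ($0$). The pattern at $x$ is $\sigma_u(x)=\mathbf 1\{a_u(x)>0\}$.

For $l(j)<l(i)$, the *path sum* $\Gamma^\sigma_{ij}$ is the sum of the products of weights along all paths from $j$ to $i$ whose interior units are active. In adjacent layers, $\Gamma^\sigma_{ij}=W_{ij}$. Set $\Gamma^\sigma_{ij}=0$ if $l(j)\ge l(i)$.

Put $k=3L$. A *frame* $T$ consists of three units from each hidden layer. Let $\mathcal Z_T=\{x:a_u(x)=0\text{ for all }u\in T\}$. Fix $K\ge p$ and $r,\beta\in[1/K,1]$.

**Definition 1.** A point $x$ is *clean* for $\theta$ if:

- (a) At most $k$ hidden pre-activations $a_u$ vanish somewhere in the closed ball $B(x,2r)$.
- (b) We have $|x|\le K$, $|a_u(x)|\ge1/K$ for all hidden $u$, and $|f_\theta|\le\log K$ on $B(x,2r)$.
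- (c) For every set $U$ of at most $k$ hidden units and every $\sigma$ equal to $\sigma(x)$ outside $U$, the following have absolute value at least $1/K$: each $\Gamma^\sigma_{ij}$ with $l(j)<l(i)$, and the determinant of $(\Gamma^\sigma_{ij})$ over $i\in U$ and inputs $j=1,\dots,|U|$.

**Definition 2.** The network $\theta$ is *regular* if:

- (R1) We have $\|\theta\|_\infty\le K$. Every weight, every $2\times2$ minor of $W_1,\dots,W_L$, and every singular value of $W_2,\dots,W_L$ has absolute value at least $1/K$.
- (R2) Each frame $T$ has a subspace $V_T$ of dimension at most $k$ such that
$$\gamma\big(\mathcal Z_T+\{v\in V_T:|v|\le r\}\big)\ge3\beta.$$
- (R3) The points that are not clean have $\gamma$-measure at most $\beta$.

**Proposition 1.** Let $d>k$ and $m\ge3$, and let $\theta,\theta'$ be regular. If $H\ge K$ and $\|g(f_\theta)-g(f_{\theta'})\|_\gamma\le H^{-C}$, then $\|Q\theta-\theta'\|_\infty\le1/H$ for a symmetry with nonzero entries in $[K^{-C},K^C]$.

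**Proposition 2.** Under Assumption 1, there are deterministic $K\le p^C$ and $r,\beta$ for which $\theta\sim\Pi$ is regular with probability at least $1-1/p$.

These values define $\Theta$. Theorem 1 follows by applying Proposition 1 with $\max(H,K)$ in place of $H$. Proposition 2 is proved in Appendix B.

A *small network* has input $y\in\mathbb R^{k+1}$, a set $U$ of at most $k$ units assigned to layers $1,\dots,L$, and equations
$$a_i(y)=\ell_i(y)+\sum_{j\in U:\ l(j)<l(i)}c_{ij}\,a_j(y)_+,\qquad i\in U\cup\{o\},$$
with affine $\ell_i$. Path sums are defined as before, with edges now allowed to skip layers. Call the small network *$H$-nondegenerate* if:

- all its coefficients have absolute value at most $H$;
- $|\Gamma^\sigma_{ij}|\ge1/H$ for all $\sigma$ whenever $j\in U$ and $l(j)<l(i)$;
- $|\det(\partial_j\ell_i)_{i\in U,\,j\le|U|}|\ge1/H$.

**Lemma 1 (Local recovery).** There are $C_0,H_0\ge1$ such that the following holds for $H\ge H_0$. Consider two $H$-nondegenerate small networks. Suppose the first has three units per hidden layer, all vanishing at $0$, and $|a_o-a'_o|\le H^{-C_0}$ on $B(0,1/H)$.

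Then there are a layer-preserving bijection $\pi:U\to U'$ and nonzero reals $\lambda_i$ such that
$$|a'_{\pi i}(0)|<\frac1H\quad(i\in U),\qquad \Big|\,|\lambda_j|\,\Gamma'^{\,\sigma'}_{\pi i,\pi j}-\lambda_i\Gamma^\sigma_{ij}\Big|<\frac1H\quad\text{for all }i,j,\sigma. \tag{4}$$
On inputs and the output, $\pi$ is the identity and $\lambda=1$. The state $\sigma'_{\pi i}$ is $\sigma_i$ if $\lambda_i>0$ and $1-\sigma_i$ otherwise.

### A.2 Proofs

**Proof of Lemma 1.** Suppose first that the outputs agree on a neighborhood of $0$.

The triangular map $(\ell_i)_{i\in U}\mapsto(a_i)_{i\in U}$ is a piecewise linear homeomorphism. By the determinant condition, the $a_i$ together with the last $k+1-|U|$ inputs form global coordinates. Call $\{a_j=0\}$ the *wall* of $j$. Each strict sign pattern defines an open convex polyhedral cell. On it, the $a_i$, $i\in U$, are affine with independent gradients. The same holds for the second network.

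Crossing only the wall of $j$, from negative to positive, changes $\nabla a_i$ by $\Gamma^\sigma_{ij}\nabla a_j$. For $i=o$ this is nonzero. Hence the output fails to be locally affine exactly on the union of the walls.

The two networks therefore have the same cells in a small ball around $0$. The first has $2^k$ cells there, so the second has exactly $k$ units, all vanishing at $0$. Two cells share a facet exactly when their patterns differ in one place. The correspondence of cells is thus an isomorphism of hypercube graphs, and so consists of a bijection $\pi$ and coordinate flips.

On each cell, the linear functions $a_i$ and $a'_{\pi i}$ vanish on the same facet, so their ratio is a nonzero constant. By continuity, this ratio is unchanged across a wall $j\ne i$. It is also unchanged across the wall of $i$, because neither gradient jumps there. Therefore $a'_{\pi i}=\lambda_ia_i$ near $0$.

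Comparing gradients for inputs $j$, and gradient jumps for hidden $j$, gives
$$|\lambda_j|\,\Gamma'^{\,\sigma'}_{\pi i,\pi j}=\lambda_i\Gamma^\sigma_{ij}.$$
In particular, $l(j)<l(i)$ implies $l(\pi j)<l(\pi i)$. Every unit of $U$ lies in a chain meeting all $L$ layers, so $\pi$ preserves layers. This proves (4) with zero error.

Now fix $H$. There are finitely many choices of units and layers. For each choice, the admissible nondegenerate pairs form a compact set. The existence of $\pi,\lambda$ satisfying (4) is an open condition, so the pairs for which it fails also form a compact set.

Let $D(H)$ be the minimum of $\sup_{|y|\le1/H}|a_o-a'_o|$ over all failing pairs, with $D(H)=1$ if there are none. The exact case shows $D(H)>0$. The graph of $D$ is defined by a first-order formula over the reals that depends only on $L$. By the Tarski–Seidenberg theorem, $D$ is semialgebraic. A semialgebraic function of one variable is bounded by a power at infinity [19, §2.6]. Applying this to $1/D$ gives $D(H)>H^{-C_0}$ for large $H$. ∎

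**Proof of Proposition 1.** It suffices to obtain error $K^C/H$ when $H$ exceeds a sufficiently large power of $K$, since we may then replace $H$ by a power of itself. Write $\approx$ for equality up to $K^C/H$. Each induction below has at most $L+1$ steps, so the exponents remain bounded.

*Step 1: local comparisons.* Fix a frame $T$ and an input set $\mathcal I=\{1,\dots,k,j\}$ with $j>k$. Let $E$ be spanned by $V_T$ and the coordinate directions in $\mathcal I$, so $\dim E\le2k+1$. The function $\varphi=g(f_\theta)-g(f_{\theta'})$ is $K^C$-Lipschitz.

For $|y|\le2$, a Gaussian change of measure and Cauchy–Schwarz give $\mathbb E_{x\sim\gamma}|\varphi(x+y)|\le\exp(2)\|\varphi\|_\gamma$. A net of the ball in $E$ and Markov's inequality then give, for $0<t\le1$,
$$\gamma\Big\{x:\sup_{y\in E,\,|y|\le2}|\varphi(x+y)|>t\Big\}\le(K/t)^C\|\varphi\|_\gamma.$$
Take $t=cH^{-C_0}/K$. By hypothesis, the right side is less than $\beta$.

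By (R2) and (R3), some $x$ avoids this exceptional set, is clean for both networks, and has a point $x^*\in\mathcal Z_T\cap(x+V_T)$ within distance $r$. On $B(x,2r)$, condition (b) gives
$$|\varphi|\ge c\min\{1,|f_\theta-f_{\theta'}|\}/K.$$
Hence $|f_\theta-f_{\theta'}|\le H^{-C_0}$ on the ball of radius $r$ around $x^*$ in the coordinates $\mathcal I$.

On that ball, all but at most $k$ units of each network keep their state at $x$. Eliminate those fixed-state units by substitution. This leaves two small networks with coefficients at most $K^C$ and with the path sums of the full networks. They are $H$-nondegenerate by (c), and the first has unit set $T$ by (a). Lemma 1 now gives (4), centered at $x^*$.

*Step 2: one permutation.* Use only frames containing units $1$ and $2$ of every hidden layer. Any two units from different layers belong to some such pair $(T,\mathcal I)$, with the output always included. For adjacent layers, (4) gives
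$$|\lambda_j|W'_{\pi i,\pi j}\approx\lambda_iW_{ij}.$$
By (R1) and induction on layers, $K^{-C}\le|\lambda_i|\le K^C$.

We claim that $\pi i$ does not depend on the pair $(T,\mathcal I)$ containing $i$, that the values of $\lambda_i$ agree up to $\approx$, and that $\pi$ is injective. This holds for inputs. Suppose it holds in layer $l-1$. For $i$ in layer $l$, and units $1,2$ of layer $l-1$,
$$(W'_{\pi i,\pi1},\,W'_{\pi i,\pi2})\approx\lambda_i\,(W_{i1}/|\lambda_1|,\ W_{i2}/|\lambda_2|).$$
Two different values of $\pi i$ would make a $2\times2$ minor of $W'_l$ approximately zero, contradicting (R1). The display then determines $\lambda_i$ up to $\approx$. If two units had the same image, a minor of $W_l$ would be approximately zero. This proves the claim.

Relabel $\theta'$ by $\pi$ and rescale its unit $i$ by $1/|\lambda_i|$. With $\chi_i=\operatorname{sign}\lambda_i$, every local comparison now gives
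$$W'_{ij}\approx\chi_iW_{ij},\qquad \Gamma'^{\,\sigma'}_{ij}\approx\chi_i\Gamma^\sigma_{ij},\qquad a'_u(x^*)\approx0\quad(u\in T). \tag{5}$$

*Step 3: signs and biases.* Fix $l\le L$. Suppose that all signs in earlier layers are positive and that their biases agree up to $\approx$. Then $h'_{l-1}\approx h_{l-1}$ on $B(0,K+1)$.

For $v$ in layer $l$, evaluate both networks at the point $x^*$ of a frame containing $v$. By (5), $b'_v\approx\chi_vb_v$, so $a'_v\approx\chi_va_v$ throughout that ball. At each clean point $x$ chosen in Step 1 we have $|a_v(x)|\ge1/K$. Therefore
$$\chi_v\sigma'_v(x)=\sigma_v(x)-\mathbf 1\{\chi_v=-1\}.$$

Let $D$ be diagonal with entries $\mathbf 1\{\chi_v=-1\}$. For $i$ in layer $l+1$ and $j$ in layer $l-1$, use a local comparison containing both, with $\sigma=\sigma(x)$. Then
$$\Gamma'^{\,\sigma'}_{ij}=\sum_vW'_{iv}\sigma'_vW'_{vj}\approx\chi_i\big\{\Gamma^\sigma_{ij}-(W_{l+1}DW_l)_{ij}\big\}.$$
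Together with (5), this shows $W_{l+1}DW_l\approx0$.

If $l<L$, multiply on the left by $W_{l+1}^{-1}$. If $l=L$, multiply on the right by $W_L^{-1}$, which exists because $L\ge2$. Every weight has magnitude at least $1/K$, so either case forces $D=0$. This completes the induction.

Finally, $f_\theta(x^*)\approx f_{\theta'}(x^*)$ matches the output biases. Undoing the symmetry costs a factor $K^C$. ∎

## Appendix B. Regularity of Random Networks

### B.1 Guarantee for common zeros

The main task is to verify (R2). We move a typical input a short distance to change the signs of selected units, as in work on adversarial examples [20]. Here the directions must not depend on the input, because we need a lower bound on Gaussian measure.

**Lemma 2.** Under Assumption 1, with $\Pi$-probability at least $1-p^{-2}$, every frame has a subspace $V_T$ of dimension at most $k$ such that, for all $0<r\le1$,
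$$\gamma\big(\mathcal Z_T+\{v\in V_T:|v|\le r\}\big)\ge p^{-C_1}r^k.$$

Besides standard concentration inequalities, we use two classical results.

- *Poincaré–Miranda* [21]. A continuous map $G:[-R,R]^k\to\mathbb R^k$ has a zero if each $G_u$ is positive on the face $y_u=R$ and negative on the face $y_u=-R$.
- *Carbery–Wright* [22]. A polynomial $q$ of degree $D\ge1$ in independent standard Gaussians satisfies $\mathbb P(|q|\le t\|q\|_{L^2})\le CDt^{1/D}$, with $C$ absolute.

### B.2 Proofs

Put $\nu=\min(d,m)$. Since $\nu\ge\log^3p$, the quantity $\exp(-c\nu)$ is eventually smaller than every fixed power of $1/p$.

**Proof of Lemma 2.** *Step 1: remove the frame.* Fix $T$ and force the outputs of its units to zero. Let $\tilde h_l,\tilde a_l$ be the resulting activations and pre-activations. The functions $\tilde h_l$ are independent of the incoming rows and biases $(W_u,b_u)_{u\in T}$. If $\tilde a_u(x)=0$ for all $u\in T$, the two networks agree at $x$ by induction on layers, so $x\in\mathcal Z_T$.

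Let $\tilde W_l$ be $W_l$ with the rows in $T$ set to zero. Put $B_l=\tilde W_l\cdots\tilde W_1$ and $B_0=I$. Let $J_l(x)$ be the Jacobian of $\tilde h_l$ given by the activation pattern at $x$. Except with probability $\exp(-c\nu)$, Gaussian matrix bounds give, for all $0\le l\le L$ and all $x$,
$$\|B_l\|,\ \|J_l(x)\|\le C\sqrt{m_l/\nu},\qquad \|B_l\|_F,\ \|J_l(x)\|_F\le C\sqrt{m_l}. \tag{6}$$
For $l\ge1$, the second bound follows from the first because the ranks are at most $\nu$.

Define $t_l(x)=\operatorname{tr}(J_l(x)B_l^\top)/m_l$. Then $t_0=1$, and $|t_l|\le C$ under (6). With $M=J_{l-1}(x)B_{l-1}^\top$,
$$t_l(x)=\frac1m\sum_{v\notin T,\ l(v)=l}\mathbf 1\{\tilde a_v(x)>0\}\,W_v^\top MW_v.$$
Given $x$ and the earlier layers, the summands are independent. The symmetry $(W_v,b_v)\mapsto-(W_v,b_v)$ shows that each has mean $t_{l-1}(x)$. Their subexponential norms are at most $C$, because the nuclear norm of $M$ is at most $Cm_{l-1}$ by (6).

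Bernstein's inequality, applied layer by layer, gives $\min_lt_l(x)\ge1/2$ except with probability $\exp(-c\nu)$. In the same way, $|\tilde h_l(x)|^2\le Cm_l$ for all $l$ when $x\sim\gamma$. Let $\mathcal B$ be the set of $x$ where one of these bounds fails. By Markov's inequality, except with probability $\exp(-c\nu)$, the pruned network satisfies both (6) and $\gamma(\mathcal B)\le\exp(-c\nu)$. Condition on such a pruned network.

*Step 2: choose directions.* Let $\omega$ be the standard Gaussian vector obtained by normalizing $(W_u,b_u)_{u\in T}$. Define
$$v_u=B_{l(u)-1}^\top W_u,\qquad V_T=\operatorname{span}\{v_u:u\in T\}.$$
Let $\Omega$ be the event that, for all $u\in T$,
$$|v_u|\le C,\qquad \sup_x|J_{l(u)-1}(x)^\top W_u|\le C\sqrt{\log p}. \tag{7}$$
We claim $\mathbb P(\Omega^c)\le\exp(-c\nu)$. For each fixed matrix in (6), the corresponding norm in (7) has bounded mean and is $C/\sqrt\nu$-Lipschitz in $\omega$. This handles $v_u$. If $m\ge d$, take a union bound over the Jacobians. There are at most $(m+1)^{Ld}$, since $m$ affine functions on $\mathbb R^d$ produce at most $(m+1)^d$ patterns. If $m<d$, use $\|J_l\|\le C$ and $|W_u|\le C$.

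Let $R=C_*\sqrt{\log p}$, with $C_*$ to be chosen. For $y\in[-R,R]^T$, set
$$x(y)=x+\sum_{u\in T}y_uv_u,\qquad G_u(y)=\langle W_u,\tilde h_{l(u)-1}(x(y))\rangle+b_u.$$

*Step 3: signs on the faces.* Fix $u$ and $y$ with $y_u=\pm R$. For almost every $x$, the point $x(y)$ almost surely lies in the interior of a linear region. Gaussian integration by parts in $W_u$ then gives
$$\mathbb E_\omega G_u(y)=2y_u\,\mathbb E_\omega t_{l(u)-1}(x(y)).$$
On $\Omega$, the shift $x(y)-x$ has norm at most $CR$ and does not depend on $x$. A change of measure and Cauchy–Schwarz give
$$\mathbb P_{x,\omega}(x(y)\in\mathcal B)\le\mathbb P(\Omega^c)+\exp(CR^2)\gamma(\mathcal B)^{1/2}\le\exp(-c\nu).$$
Thus, outside a set of $x$ of measure $\exp(-c\nu)$, we have $x\notin\mathcal B$ and $\pm\mathbb E_\omega G_u(y)\ge R/2$.

For such $x$ and for $\omega,\omega'\in\Omega$, (6) gives
$$|\tilde h_l(x(y))|\le C\sqrt{m_l}\,(1+R/\sqrt\nu),\qquad |x(y;\omega)-x(y;\omega')|\le CR\nu^{-1/2}|\omega-\omega'|.$$
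With (7), these show that $G_u(y)$ is Lipschitz on $\Omega$ with constant $C(1+R\sqrt{\log p/\nu})$. For large $p$, this is bounded independently of $C_*$.

Extend this function from $\Omega$ to all $\omega$ with the same Lipschitz constant. The mean changes by $o(1)$, because both functions have second moments at most $p^C$ and agree on $\Omega$. Gaussian concentration yields
$$\mathbb P_\omega\{\pm G_u(y)<R/4\}\le\exp(-cR^2)+\exp(-c\nu).$$

Take a union bound over $1$-nets of the faces, which have at most $CR^k$ points in total. On $\Omega$, each $G_u$ is $C\sqrt{\log p}$-Lipschitz in $y$. For large $C_*$, the required signs therefore hold on the entire faces. By Poincaré–Miranda, with probability at least $1-p^{-k-3}$ over $(\theta,x)$, the set $\mathcal Z_T\cap(x+V_T)$ contains a point within $CR$ of $x$.

*Step 4: measure.* There are at most $p^k$ frames. By Markov's inequality, with $\Pi$-probability at least $1-p^{-2}$, the preceding conclusion holds for every frame on a set of $x$ of measure at least $3/4$.

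Decompose $x$ along $V_T\oplus V_T^\perp$. Its first component has norm at most $R$ with probability at least $3/4$. So for a set of second components of measure at least $1/2$, the fiber contains a point of $\mathcal Z_T$ whose first component has norm at most $CR$. The $r$-ball around it in that fiber has Gaussian mass at least $cr^k\exp(-CR^2)$. Integrating proves the lemma. ∎

**Proof of Proposition 2.** Except with probability $p^{-2}$, we have $\|\theta\|_\infty\le p$, and (R1) holds for a sufficiently large power $K$ of $p$. For entries and minors, use Carbery–Wright. For singular values, use $\|W_l^{-1}\|_F^2=\sum_iD_i^{-2}$, where $D_i$ is the distance from row $i$ to the span of the others. Each $D_i$ is distributed as $\sqrt{2/m}\,|N(0,1)|$.

When $\|\theta\|_\infty\le p$, all pre-activations are $\Lambda$-Lipschitz with $\Lambda=p^{2L+2}$. Put $\beta=p^{-C_1}r^k/3$, so Lemma 2 gives (R2). We now bound the joint probability that $\|\theta\|_\infty\le p$ and $x\sim\gamma$ is not clean.

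If (a) fails, some $k+1$ units satisfy $|a_u(x)|\le2\Lambda r$. Revealing the biases in layer order bounds this probability by $(2p\Lambda r)^{k+1}$. Choose $r=p^{-C_2}$ so that this is at most $\beta/(3p^2)$ and $2\Lambda r\le1$. This is possible because $\beta$ contains only the $k$th power of $r$.

Except with probability $\exp(-c\nu)$, we have $|h_l(x)|^2\le Cm_l$ for all $l$, and every hidden layer has at least $2k$ active units. Given such hidden activations, $f_\theta(x)$ is centered Gaussian with bounded variance. Therefore (b) fails with probability at most
$$p/K+d/K^2+2\exp(-c\log^2K)+\exp(-c\nu).$$

For (c), condition on $x$ and all hidden pre-activations, on the event just described. Each of the at most $p^C$ quantities in (c) is then a fixed polynomial in the weights, with integer coefficients and degree at most $k(L+1)$. None is identically zero. For a path sum, an active path exists. For a determinant, choose disjoint paths from the inputs $1,\dots,|U|$ to $U$ through active units outside $U$. Setting their weights to one and all others to zero gives determinant $\pm1$.

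Conditionally, the weight rows are independent Gaussians. A hidden row in layer $l$ has precision matrix $(m_{l-1}/2)I+h_{l-1}h_{l-1}^\top$, and the output row keeps its prior law. Hence the weight vector is $G/p$ plus an independent vector, with $G$ standard Gaussian.

Condition on that independent vector. A nonzero integer polynomial of degree $D$ in the weights has, as a polynomial in $G$, a top-degree Hermite coefficient of magnitude at least $p^{-D}$. Its $L^2$ norm is therefore at least $p^{-D}$. By Carbery–Wright, (c) fails with probability at most
$$p^CK^{-1/(k(L+1))}+\exp(-c\nu).$$

Choose $K=p^{C_3}\ge\max(1/r,1/\beta)$ so that the three failure probabilities sum to at most $\beta/p^2$. Markov's inequality gives (R3) except with probability $p^{-2}$. The total exceptional probability is at most $3p^{-2}\le1/p$. ∎

## Appendix C. Recovery Guarantee for the Plug-in Estimator

### C.1 Guarantee for penalized least squares

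We record a standard oracle inequality.

**Lemma 3.** Let $e_j$ be finitely many $[0,1]$-valued functions with positive weights satisfying $\sum_j\varpi_j\le1$. Given $n$ independent observations from $P$, let $\hat e$ minimize $\sum_i\{Z_i-e_j(X_i)\}^2+6\log(1/\varpi_j)$. With probability at least $1-\delta$,
$$\|\hat e-e\|_P^2\le C\min_j\left\{\|e_j-e\|_P^2+\frac{\log(2/(\varpi_j\delta))}n\right\}.$$

### C.2 Proofs

**Proof of Lemma 3.** The variable $(Z-e_j)^2-(Z-e)^2$ lies in $[-1,1]$. Its mean is $R_j=\|e_j-e\|_P^2$ and its variance is at most $4R_j$. By Bernstein's inequality and a union bound, its sample mean differs from $R_j$ by at most $R_j/2+6\log(2/(\varpi_j\delta))/n$, simultaneously for all $j$. Insert these bounds in the inequality defining the minimizer. ∎

**Proof of Theorem 2.** The scores are bounded, so we may assume $\log(1/\delta)\le n$. Each probability bound below is applied with a fixed fraction of $\delta$.

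The source net has log-cardinality at most $Cp\log(pN)$. Parameters bounded by a fixed power of $p$ satisfy
$$|f_\theta(x)-f_{\theta'}(x)|\le p^C(1+|x|)\|\theta-\theta'\|_\infty. \tag{8}$$
Lemma 3 with equal weights gives
$$\|g(f_{\hat\theta_{\mathsf s}})-g(f_{\theta_{\mathsf s}})\|_\gamma^2\le p^C(\log N+n)/N.$$
For $N\ge(pn)^C$, Theorem 1 provides a symmetry with $\|Q\theta_{\mathsf s}-\hat\theta_{\mathsf s}\|_\infty\le\varepsilon$.

The target network equals $f_{Q\theta_{\mathsf s}+Q\Delta}$, where $Q\Delta$ is $s$-sparse and has entries at most $p^C$. Round $Q\Delta$ to the grid. By (8), this gives a candidate $e_*$ with weight $\varpi_*$ such that
$$\|e_*-e\|_P\le1/n,\qquad \log(1/\varpi_*)\le Cs\log(pn).$$
Put $A=\{s\log(pn)+\log(1/\delta)\}/n$. Conditionally on the source data, Lemma 3 gives $\|\hat e-e\|_P^2\le CA$.

Condition also on the first fold. In the balancing step $|\phi|\le1/2$, so all weights stay positive. The definition of $\mu_i$ ensures
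$$\sum_\phi w_\phi\phi(X_i)Z_i\{Y_i-\mu_i(X_i)\}\le0,$$
so the total weight never exceeds one.

Take $\phi=\pm\frac\eta2(1/\hat e-1/e_*)$ and $\xi_i=\phi(X_i)Z_i\{Y_i-\mu_i(X_i)\}$. Then $\prod_i(1+\xi_i)\le2/\varpi_*$. Let $\mathbb E_{i-1}$ denote expectation given the past. Since $(1+\xi_i)^{-1}\le1-\xi_i+2\xi_i^2$, the variable
$$\prod_{i\le n'}(1+\xi_i)^{-1}\exp\big(\mathbb E_{i-1}\xi_i-2\|\phi\|_P^2\big)$$
has expectation at most one. Markov's inequality gives
$$\mathbb E_P\big[\phi(X)Z\{Y-\hat\mu^{(1)}(X)\}\big]=\frac1{n'}\sum_i\mathbb E_{i-1}\xi_i\le2\|\phi\|_P^2+CA\le C'A.$$

The conditional bias of the treated part of (2) is
$$\mathbb E_P\big[(1/\hat e-1/e)\,Z\{Y-\hat\mu^{(1)}(X)\}\big].$$
Replacing $e$ by $e_*$ changes it by at most $C/n$. Using both signs of $\phi$ bounds its absolute value by $CA$. The control part is identical.

Hoeffding's inequality on the third fold now gives $|\hat\tau-\tau|\le C\{A+\sqrt{\log(1/\delta)/n}\}$. If $n\le p^4$, then $\log(pn)\le5\log p$. Otherwise $s\le n^{1/4}$ and $s\log(pn)/n\le Cn^{-3/4}\log n$. This proves the stated bound.

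Under the additional assumptions, the same estimates make the conditional bias $o_P(n^{-1/2})$. The scores are bounded and conditionally independent, with variance at least $\mathbb E\operatorname{Var}(Y\mid X,Z)$. The Berry–Esseen theorem and consistency of their sample variance finish the proof. ∎

## Appendix D. Lower Bounds

### D.1 Construction

We hide a change in the PS and let the outcome depend on it, following the principle of Robins and Ritov [23]. Throughout, $d=m$, the target covariates have law $\gamma$, $Y_0=0$, and $Y_1$ is binary.

**Nearly independent units.** For a unit $u$ of the last hidden layer, write $a_u(x)=\langle w_u,\psi(x)\rangle$, where
$$\psi(x)=\big(\sqrt{2/m}\,h_{L-1}(x),\,1\big),\qquad w_u\sim N(0,I_{m+1}).$$
Set $q=L+2$, $\rho=\rho_L$ and $v=q(1-\rho)>0$. For polynomially many independent Gaussian inputs, except with superpolynomially small probability,
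$$\langle\psi(x_i),\psi(x_j)\rangle=q\rho+v\mathbf 1\{i=j\}+O(m^{-2/5}). \tag{9}$$
Indeed, the corresponding first-layer Gram entries concentrate at $3$ on the diagonal and $1$ off it. Standard Gaussians $G,G'$ with correlation $t$ satisfy $2\mathbb E[G_+G'_+]=\kappa(t)$. Bernstein's inequality at each layer, together with the Lipschitz continuity of $\kappa$, gives (3) and (9).

Let $\iota$ be the unit vector along the average of $\psi$ over $m$ auxiliary Gaussian inputs. Decompose $w_u=t_u\iota+w_u^\perp$, and put
$$\zeta_u(x)=a_u(x)-t_u\sqrt{q\rho}.$$
The $t_u$ are independent standard Gaussians. Choose a set $\mathcal U$ of at most $m^{1/6}$ last-layer units, using only $(t_u)$. Let $\mathcal G$ contain the auxiliary inputs and all of $\theta_{\mathsf s}$ except $(w_u^\perp)_{u\in\mathcal U}$. Let $F$ be the source network with $\mathcal U$ deleted. It is $\mathcal G$-measurable.

Given $\mathcal G$ and fresh inputs, the vectors $(\zeta_u(x_i))_i$, $u\in\mathcal U$, are independent Gaussians. On (9) and $\max_u|t_u|\le\log m$, their means and covariances are entrywise within $O(m^{-1/3})$ of $0$ and $vI$. For $j$ inputs, the Gaussian Kullback–Leibler formula and Pinsker's inequality let us replace all $\zeta_u(x_i)$ by independent $N(0,v)$ variables at total variation cost
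$$Cj|\mathcal U|^{1/2}m^{-1/3}\le Cjm^{-1/4}. \tag{10}$$
Call the result the *ideal model*.

**Two hypotheses.** Split $\mathcal U$ into $s'$ blocks of size $B$, with $2s'\le s$. Choose $S=\{u_1,\dots,u_{s'}\}$ by drawing one unit uniformly from each block. Fix $\lambda>0$ with $s'\lambda^2\le1$.

For each $u_j$, subtract $t_{u_j}\sqrt{q\rho}$ from its bias and set its output weight to $(-1)^j\lambda$. These $2s'$ changes have magnitude at most $p$ except on an event of superpolynomially small probability, where we leave the network unchanged. The target PS is
$$e(x)=g\Big(F(x)+\lambda\sum_{j\le s'}(-1)^j\zeta_{u_j}(x)_++\mathrm{rem}(x)\Big),$$
where $\mathrm{rem}$ is the original contribution of $\mathcal U\setminus S$.

Below, either $\mathcal U=S$ or $\mathcal U$ is deterministic. In both cases $\mathbb E|\mathrm{rem}(X)|\le C|\mathcal U|/\sqrt m\le Cm^{-1/3}$. Write $e_S$ for the expression without this remainder.

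Let $\xi=\lambda\sum_j(-1)^j(G_j)_+$ for independent $G_j\sim N(0,v)$, and put $\bar e(x)=\mathbb E_\xi\,g(F(x)+\xi)$. Consider
$$\mathsf H_0:\ \mathbb E[Y_1\mid X]=\frac{\eta}{2\bar e(X)},\qquad \mathsf H_1:\ \mathbb E[Y_1\mid X]=\frac{\eta}{2e(X)}.$$
Under either hypothesis, the conditional probabilities of $(Z,Y)=(0,0),(1,1),(1,0)$ are affine in $e$. At $e=\bar e$, both equal the *reference law*
$$(1-\bar e,\ \eta/2,\ \bar e-\eta/2), \tag{11}$$
whose entries are at least $\eta/2$.

### D.2 Proof of Theorem 3

*Separation.* Under $\mathsf H_0$, the ACE is the $\mathcal G$-measurable number $\tau_0=\frac\eta2\int\bar e^{-1}d\gamma$. Expanding the square below and applying (10) to two inputs gives
$$\mathbb E\left(\int\Big\{\frac1{e}-\mathbb E_\xi\frac1{g(F+\xi)}\Big\}d\gamma\right)^2\le Cm^{-1/4}.$$
Strong convexity of $1/t$ on $(0,1]$ gives
$$\mathbb E_\xi\frac1{g(F+\xi)}-\frac1{\bar e}\ge\operatorname{Var}_\xi g(F+\xi).$$

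The variable $\xi$ has bounded mean, variance of order $s'\lambda^2$, and fourth central moment at most $C(s'\lambda^2)^2$. By the Paley–Zygmund and Chebyshev inequalities, two independent copies are bounded and differ by at least $c\lambda\sqrt{s'}$ with constant probability. The last variance is therefore at least $cs'\lambda^2$ wherever $|F|\le C$.

Since $\mathbb EF(X)^2\le C$, a large enough constant makes this region have measure at least $1/2$ with probability at least $0.99$. If $s'\lambda^2\gg m^{-1/8}$, then under $\mathsf H_1$ we have $\tau\ge\tau_0+cs'\lambda^2$ with probability at least $0.99-o(1)$.

An estimator yields a test by thresholding $\tilde\tau-\tau_0$. Hence
$$\mathcal R\ge cs'\lambda^2 \tag{12}$$
whenever the two joint laws of $\mathcal G$ and the observations have total variation distance $o(1)$.

*Case (I).* For a small constant $c_1$, take
$$\lambda^2=\min\{1,c_1\log m/n\},\qquad s'=\min\{\lfloor s/2\rfloor,\lfloor\lambda^{-2}\rfloor\},\qquad B=\lfloor m^{1/10}\rfloor.$$
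Let $\mathcal U$ be the first $s'B$ units. Then $s'\le m^{1/20}$, $|\mathcal U|\le m^{1/6}$, and
$$s'\lambda^2\asymp\min\{1,s\log p/n\}\gg m^{-1/8}.$$

Reveal $\theta_{\mathsf s}$ and $\mathcal G$, which makes the source data redundant. Dropping the remainder costs $O(nm^{-1/3})$ in total variation. The conditional distance between the hypotheses is then a bounded function of $F(X_i)$ and $\zeta_u(X_i)$. By (10), its expectation can be computed in the ideal model up to $o(1)$.

For two choices $S,S'$, the Gaussian Poincaré inequality gives
$$\mathbb E_\zeta[(e_S-\bar e)(e_{S'}-\bar e)]=\operatorname{Var}\big(\mathbb E[e_S\mid\zeta_u,\ u\in S\cap S']\big)\le C\lambda^2|S\cap S'|.$$
Both hypotheses are affine in $e_S-\bar e$, with bounded coefficients. Thus the $\chi^2$ divergence of either mixture from the reference law (11) satisfies
$$1+\chi^2\le\mathbb E_{S,S'}\exp(Cn\lambda^2|S\cap S'|)\le\exp\big(s'm^{Cc_1}/B\big)\to1$$
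for small $c_1$. Now (12) gives the sparse term.

For the term $n^{-1/2}$, take $\Delta=0$ and compare constant treated means $1/2$ and $1/2+c/\sqrt n$ using Pinsker's inequality. Taking the larger of the two bounds proves (I).

*Case (II).* Let $u$ minimize $t_u$, and take $\mathcal U=\{u\}$ and $s'=B=\lambda=1$. Then $t_u=-(1+o_P(1))\sqrt{2\log m}$. By (9) and the Gaussian tail bound, each source input activates $u$ with conditional probability at most
$$\exp\{-(1-o(1))\,t_u^2q\rho/(2v)\}=m^{-\alpha_L+o(1)}$$
on an event of probability tending to one. If $N\le m^\alpha$ with $\alpha<\alpha_L$, then with probability tending to one no source input activates $u$.

At total variation cost $o(1)$, we may therefore draw the source treatments from $g(F)$. Given $\mathcal G$, they then carry no further information. In the ideal model, averaging over the unobserved independent variables $\zeta_u(X_i)$ gives exactly the reference law under both hypotheses. By (10) and (12), $\mathcal R\ge c$.

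*Growth of the exponent.* The following calculation is familiar from the study of deep initializations [24]. Put $\epsilon_l=1-\rho_l$. Since $\kappa(1)=1$, $\kappa'(t)=1-\arccos(t)/\pi$ and $\arccos t\ge\sqrt{2(1-t)}$,
$$0<\epsilon_{l+1}\le1-\kappa(\rho_l)\le\epsilon_l-\frac{2\sqrt2}{3\pi}\epsilon_l^{3/2}.$$
Consequently $\rho_l$ increases, and $\epsilon_{l+1}^{-1/2}\ge\epsilon_l^{-1/2}+\sqrt2/(3\pi)$. Thus $\alpha_L$ is increasing and $\alpha_L\ge1/(3\epsilon_L)\ge c_0L^2$. ∎
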